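# On the Prior Distributions Admitting Perfectly Secure All-or-nothing Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An all-or-nothing transform (AONT) is a bijection on $s$-tuples, and it is perfectly secure if any $t_i$ inputs are independent of any $s-t_o$ outputs. For priors of full support and $t_i=t_o<s$, Esfahani and Stinson proved that perfect security forces equiprobable inputs. They left the asymmetric case $t_i<t_o$ open.

This paper determines the distributions $P$ of full support for which i.i.d. inputs with law $P$ admit a perfectly secure AONT with $t_o<s$, for some $s$. The answer is arithmetic. A coin qualifies if and only if its odds are an algebraic unit. A rational distribution on $v$ letters qualifies if and only if any $v-1$ of its reduced integer weights have greatest common divisor $1$. Whenever $P$ qualifies and $s$ is large, some combinatorial AONT makes any $\lfloor\delta s\rfloor$ inputs exactly independent of any $\lfloor\delta s\rfloor$ outputs, where $\delta=\delta(P)>0$. The characterization extends to independent inputs with periodically repeating laws.

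## I. Introduction

All-or-nothing transforms were proposed by Rivest [1] as a keyless preprocessing step for block ciphers. Their unconditionally secure version is due to Stinson [2], and was generalized in [3], [5]. Throughout, $\Gamma$ is an alphabet of size $v\ge2$, and logarithms are to base $2$.

**Definition 1.** Let $\phi$ be a bijection of $\Gamma^s$, let $(Y_1,\ldots,Y_s)=\phi(X_1,\ldots,X_s)$, and let $1\le t_i\le t_o\le s$. For a given prior on the inputs, $\phi$ is a *perfectly secure $(t_i,t_o,s,v)$-AONT* if
$$H(\mathcal X|\mathcal Y)=H(\mathcal X)$$
for every set $\mathcal X$ of $t_i$ inputs and every set $\mathcal Y$ of $s-t_o$ outputs.

The transform is *symmetric* if $t_i=t_o$ and *asymmetric* otherwise. The requirement is vacuous when $t_o=s$.

### A. Combinatorial AONT

Most work on AONTs concerns the following notion, which does not mention a prior.

**Definition 2.** A bijection $\phi$ of $\Gamma^s$ is a *combinatorial $(t_i,t_o,s,v)$-AONT* if, in the array with rows $(x,\phi(x))$, any $t_i$ input columns together with any $s-t_o$ output columns contain all tuples equally often.

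The two definitions are related as follows.

**Theorem 3** ([4], [5]). *Suppose that all input $s$-tuples have positive probability and that $t_o<s$.*

1. *If $t_i=t_o$, a bijection is perfectly secure if and only if it is a combinatorial AONT and the input $s$-tuples are equiprobable.*
2. *If $t_i<t_o$, a combinatorial AONT is perfectly secure when the input $s$-tuples are equiprobable.*

Esfahani and Stinson asked whether the second item has a converse [5, Remark 2.2]. Gu, Akao, Esfahani, Miao and Sakurai [6] then bounded $H(\mathcal X|\mathcal Y)$ for independent non-uniform inputs. In the symmetric case they showed that it never exceeds the smallest entropy of $t_i$ inputs. They also gave an asymmetric example in which this bound fails, and in which some of the input–output pairs are exactly independent.

### B. Asymmetric AONT with non-uniform inputs

The example in [6] suggests fixing a non-uniform prior and asking for a transform that makes all the pairs independent.

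**Problem 4.** For which distributions $P$ do i.i.d. inputs with law $P$ admit a perfectly secure AONT with $t_o<s$? When can it be chosen to be a combinatorial AONT?

We solve Problem 4 for every $P$ of full support (see Theorem 5). The two questions have the same answer, which depends on the ring generated by the probabilities. For instance, bits with bias $(\sqrt5-1)/2$ can be protected perfectly, while bits with a rational bias other than $1/2$ cannot. The distribution $(\frac16,\frac13,\frac12)$, used in the examples of [6], can be protected, while $(\frac15,\frac25,\frac25)$ cannot. In particular, the converse asked for in [5] is false (see Example 7).

Secrecy for non-uniform messages has been studied with small but nonzero leakage [7], and with exact independence but randomized maps [8]. The independence of a single Boolean function from its variables under product distributions is studied in [9]. Our necessary condition (C2) comes from a tangency argument, in the spirit of Kopp and Wiltshire-Gordon [10]. The biases in our binary criterion also occur, as the *refinable* numbers, in the theory of homeomorphic Bernoulli measures [11].

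Most of the work lies in the construction. It uses von Neumann's idea of extracting uniform symbols from rearrangements [12]. It also follows a strategy from design theory, in which one first finds a signed integer solution [13] and then realizes it by local exchanges in a structured object [14].

Section II states the characterization and proves the impossibility results. Section III gives the construction. Section IV treats non-identical inputs, and Section V concludes the paper.

## II. AONT with identically distributed inputs

Let $P=(p_a)_{a\in\Gamma}$ be a distribution with all $p_a>0$, and let $U$ be the uniform distribution on $\Gamma$. We use the same letters for the product distributions on words of any length. Let $\mathbb Z[P]\subset\mathbb R$ be the ring generated by the $p_a$.

### A. A characterization of perfect security

In this subsection we present the main theorem.

**Theorem 5.** *For i.i.d. inputs with a law $P$ of full support, the following are equivalent.*

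1. *There is a perfectly secure $(t_i,t_o,s,v)$-AONT for some $1\le t_i\le t_o<s$.*
2. *There is $\delta>0$ such that, for all large $s$ and $k=\lfloor\delta s\rfloor$, some combinatorial $(k,s-k,s,v)$-AONT is perfectly secure.*
3. *The distribution $P$ satisfies both of these conditions:*
   - **(C1)** *any $v-1$ of the probabilities $p_a$ generate the unit ideal of $\mathbb Z[P]$;*
   - **(C2)** *for some $n\geq 1$, there is a set $B\subset\Gamma^n$ of $v^{n-1}$ words such that $P(B)$ is an algebraic number.*

Clearly (2) implies (1). We show here that (1) implies (3), and in Section III that (3) implies (2).

*Proof that (1) implies (3).* Under (1), each output is independent of each input.

Fix $a\in\Gamma$, and let $\mathfrak m$ be the ideal generated by the $p_b$ with $b\ne a$. Modulo $\mathfrak m$ we have $p_a=1$, so the word $(a,\ldots,a)$ has probability $1$ and all other words have probability $0$. Hence
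$$\Pr[Y_j=c\mid X_1=b]\equiv \mathbb 1[\phi(b,a,\ldots,a)_j=c]\pmod{\mathfrak m}.$$
The left side does not depend on $b$. Since $\phi$ is injective, for some $j$ and $c$ the right side takes both values $0$ and $1$ as $b$ varies. Thus $1\in\mathfrak m$, which is (C1).

Next fix $c\in\Gamma$ and let $B=\{x:\phi(x)_1=c\}$, so that $|B|=v^{s-1}$. If $P(B)$ were transcendental, the field $\mathbb Q(P)$ would have a derivation $\partial$ with $\partial P(B)=1$. However, the product rule and independence give
$$\partial P(B)=\sum_{i=1}^s\sum_{a\in\Gamma}\Pr[Y_1=c\mid X_i=a]\,\partial p_a=sP(B)\,\partial\Big(\sum_ap_a\Big)=0 .$$
This proves (C2). ∎

The conditions simplify in the most common cases.

**Corollary 6.** *Let $P$ have full support.*

1. *If all $p_a$ are algebraic, the statements of Theorem 5 are equivalent to (C1).*
2. *If $p_a=n_a/N$ with integers $n_a$ of greatest common divisor $1$, they hold if and only if any $v-1$ of the $n_a$ have greatest common divisor $1$.*
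3. *If $\Gamma=\{0,1\}$, they hold if and only if $\lambda=p_0/p_1$ is an algebraic unit, that is, $\lambda$ and $1/\lambda$ are algebraic integers.*

*Proof.* (1) Condition (C2) holds with $n=1$.

(2) Here $\mathbb Z[P]=\mathbb Z[1/N]$, and the $p_b$ with $b\neq a$ generate the same ideal as $g=\gcd(n_b:b\ne a)$. A common prime factor of $g$ and $N$ would also divide $n_a$, so $g$ is coprime to $N$. Hence $g$ is a unit only if $g=1$.

(3) A nonzero number $p$ is a unit of $\mathbb Z[p]$ if and only if $1/p$ is an algebraic integer. We have $\mathbb Z[P]=\mathbb Z[p_0]=\mathbb Z[p_1]$, with $1/p_1=1+\lambda$ and $1/p_0=1+1/\lambda$. Thus (C1) says that $\lambda$ is an algebraic unit, and in that case item (1) applies. ∎

**Example 7.** Let $(p_a,p_b,p_c)=(\frac16,\frac13,\frac12)$. Split six inputs into three pairs, and encode the $j$th pair as $(g_j,r_j)\in\mathbb F_3^2$ by Table I.

| | $r=0$ | $r=1$ | $r=2$ | Probability of the row |
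|---|---|---|---|---|
| $g=0$ | $aa$ | $ab$ | $cc$ | $(1+2+9)/36$ |
| $g=1$ | $ba$ | $bb$ | $bc$ | $(2+4+6)/36$ |
| $g=2$ | $ac$ | $ca$ | $cb$ | $(3+3+6)/36$ |

*Table I. An encoding in which $g$ is uniform under both $P$ and $U$.*

For $j=1,2,3$, put $Y_j=g_1+g_2+g_3-g_j$ and $Y_{3+j}=Y_j+r_j$. This is a bijection. For any one input and any one output, the output has a uniform summand $g_j$ that is independent of the input and the other summands jointly. We therefore have a combinatorial $(1,5,6,3)$-AONT that is perfectly secure for $P$.

**Example 8.** Condition (C1) does not imply (C2). Take a transcendental $u\in(\frac32,2)$, and put $p_2=2-u$, $p_3=2-3/u$ and $p_1=1-p_2-p_3$. Then $p_1^2=p_2^2+p_2p_3+p_3^2$, which gives (C1). The only algebraic elements of $\mathbb Z[P]=\mathbb Z[u,3/u]$ are the integers, so (C2) fails.

### B. The number of hidden outputs

Item (2) of Theorem 5 keeps a constant fraction of the outputs hidden. For non-uniform $P$ this is unavoidable, as we show by adapting the eigenvalue argument of Friedman [15].

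**Theorem 9.** *Let $P$ be non-uniform with full support, and let $s$ be large in terms of $P$. Every perfectly secure $(t_i,t_o,s,v)$-AONT for i.i.d. inputs with law $P$ has $t_o\ge s/v+1$.*

*Proof.* Write $H=H(P)$ and define $\psi(\phi(x))=P(x)(\log P(x)+sH)$. Let $\Pi_j$ be the operator that averages over the $j$th output coordinate.

The expression $\log P(X)+sH$ is a sum of mean-zero functions of single inputs. Perfect security therefore implies that any product of $t_o$ distinct operators $\Pi_j$ annihilates $\psi$. Since these are commuting orthogonal projections,
$$\sum_j\|\Pi_j\psi\|_2^2\le(t_o-1)\|\psi\|_2^2 .$$

Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$. Considering the words with $P(x)<2^{-sH}$ and those with $P(x)>2^{1-sH}$ gives, respectively,
$$\|\psi_-\|_2^2=O(s^22^{-sH}),\qquad \|\psi_+\|_2^2\ge\Big(\sum_ap_a^2\Big)^s-2^{1-sH}.$$
By Jensen's inequality, $\sum_ap_a^2>2^{-H}$. So $\|\psi_-\|_2/\|\psi_+\|_2$ is exponentially small.

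Nonnegativity gives $\|\Pi_j\psi_+\|_2^2\ge\|\psi_+\|_2^2/v$ for each $j$. Hence the integer $v(t_o-1)$ is at least $s-o(1)$, and the claim follows. ∎

## III. Construction of perfectly secure AONT

In this section we establish the following theorem.

**Theorem 10.** *Let $P$ have full support and satisfy (C1) and (C2), and let $1\le k=k(s)=o(s)$. For all large $s$ there is a bijection of $\Gamma^s$ for which any $k$ inputs are independent of any $k$ outputs, under both $P$ and $U$.*

This completes the proof of Theorem 5. Independence under $U$ is exactly Definition 2, and the conclusion for $k$ implies the conclusion for smaller values. Let $k^*(s)\ge0$ be the largest attainable $k$. If $k^*(s)/s\to0$ along a subsequence, we contradict Theorem 10 by taking $k=k^*+1$ on that subsequence and $k=1$ elsewhere. Hence $k^*(s)\ge\delta s$ for some $\delta>0$ and all large $s$.

To prove Theorem 10, we first map almost all words in an exactly balanced way. Condition (C2) lets us write the remaining error as an integer combination of relatively few exchanges of outputs. Condition (C1) moves these exchanges into large type classes, where there is room to perform them all.

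### A. General lemmas

Take $\Gamma=\mathbb Z_v$. A quantity is *small* if it is at most $2^{o(s)}$. In particular, Hamming balls of radius $o(s)$ have small size. All estimates are uniform over the words involved.

Define vectors $\Phi(x)$ and $\Psi(y)$ with entries
$$\Phi(x)_{Q,I,u}=Q(x)\big(\mathbb 1[x_I=u]-Q(u)\big),\qquad \Psi(y)_{I,u}=\mathbb 1[y_I=u],$$
where $Q\in\{P,U\}$, $I$ is a $k$-subset of $[s]$, and $u\in\Gamma^k$. A bijection $\phi$ satisfies Theorem 10 if and only if its *defect*
$$\mathcal D(\phi)=\sum_x\Phi(x)\otimes\Psi(\phi(x))$$
is zero. Let $\overline\Psi$ be the average of $\Psi$, whose entries all equal $v^{-k}$.

We identify a set with its indicator function. We write $[x]$ for the point mass at $x$ and $\mathbf 1$ for the constant function. For a complex function $f$ on words, put
$$\Phi(f)=\sum_xf(x)\Phi(x),\quad \Psi(f)=\sum_xf(x)\Psi(x),\quad Q(f)=\sum_xf(x)Q(x),\quad \#f=\sum_xf(x).$$
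Note that $\Phi(\mathbf 1)=0$. We write $f\sim g$ if $\Phi(f)=\Phi(g)$ and $\#f=\#g$, and we call $f$ *null* if $f\sim0$.

Call $f$ *$Q$-invisible* if $Q(f\chi)=0$ for every function $\chi$ of at most $k$ coordinates. In that case the $Q$-entries of $\Phi(f)$ vanish. If $Q=U$, then also $\Psi(f)=0$ and $\#f=0$.

Suppose that the coordinates are partitioned into groups, indexed by $b$. A set of $k$ coordinates meets at most $k$ groups, so
$$\bigotimes_bg_b\ \text{ is $Q$-invisible if $Q(g_b)=0$ for more than $k$ groups $b$.}\tag{1}$$
For two families $g=(g_b)$ and $g'=(g'_b)$, define
$$\operatorname{Cut}(g,g')=\sum_{|S|\le k}\ \bigotimes_{b\in S}(g_b-g'_b)\otimes\bigotimes_{b\notin S}g'_b .$$
The same sum over all $S$ equals $\bigotimes_b g_b$. Thus (1) shows that
$$\bigotimes_bg_b-\operatorname{Cut}(g,g')\ \text{ is $Q$-invisible if $Q(g_b)=Q(g'_b)$ for all $b$.}\tag{2}$$

The *type class* of a word is the set of its rearrangements. There are at most $(s+1)^v$ type classes, and $P$ is constant on each.

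**Lemma 11.**

1. *Let $x$ and $x^*$ lie in a type class $T$. There is an integer function $f\sim[x]$ of small $\ell_1$-norm, supported on words of $T$ within distance $vk$ of $x^*$.*
2. *For any $y,y^*\in\Gamma^s$, there is an integer function $f$ of small $\ell_1$-norm, supported within distance $k$ of $y^*$, with $\Psi(f)=\Psi(y)$ and $\#f=1$.*

*Proof.* (1) The multigraph on $\Gamma$ with arcs $x_i\to x_i^*$ has equal in-degree and out-degree at every vertex. It therefore decomposes into cycles of length at most $v$. These cycles partition $[s]$ into groups, on each of which $x$ is a rearrangement of $x^*$. Apply (2) to the point masses at the restrictions of $x$ and $x^*$. The resulting function has $\ell_1$-norm at most $\sum_{j\le k}\binom sj2^j$.

(2) Argue in the same way, with groups of size one and $Q=U$. ∎

Fix a constant $\epsilon>0$, sufficiently small in terms of $P$, and let $h$ be the binary entropy function. A word, or its type class, is *rich* if no letter occurs more than $(1-\epsilon)s$ times. Otherwise it is *poor*. In a rich class the most frequent letter occurs between $s/v$ and $(1-\epsilon)s$ times, so the class has at least $2^{h(\epsilon)s-o(s)}$ words. Put
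$$\omega(x)=\begin{cases}|T|&\text{if $x$ lies in the rich class $T$},\\ 2^{3h(\epsilon)s/4}&\text{if $x$ is poor},\end{cases}\qquad \|f\|=\sum_x\frac{|f(x)|}{\omega(x)} .$$
Call $f$ *light* if $\|f\|\le2^{-\Omega(s)}$. Every function of small $\ell_1$-norm is light.

The next lemma is the only place where (C1) is used.

**Lemma 12.** *For each poor word $x$ there is an integer function $f\sim[x]$, supported on rich words, with $\|f\|\le1/\omega(x)$.*

*Proof.* Let $a$ be the most frequent letter of $x$. By (C1), we have $1=\sum_{b\ne a}p_bF_b(P)$ for some integer polynomials $F_b$. Since $\sum_bp_b=1$, we may take the $F_b$ to be homogeneous of a common degree $r-1$. For a letter $a'\ne a$, the form
$$(z_a-z_{a'})\Big(\big(\textstyle\sum_bz_b\big)^r-\sum_{b\ne a}z_bF_b(z)\Big)$$
vanishes at $P$ and at $U$, and its coefficient of $z_a^{r+1}$ is $1$.

Replace each monomial by a word of the corresponding type. The form becomes $[a^{r+1}]-\rho$, where $\rho$ is an integer function on $\Gamma^{r+1}$ that vanishes at $a^{r+1}$. Moreover $Q(\rho)=Q(a^{r+1})$ for both $Q=P$ and $Q=U$.

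Choose $m=\lceil\epsilon s\rceil+k$ disjoint groups of $r+1$ positions at which $x$ has the letter $a$. Define $f$ by applying Cut on these groups with $g_b=[a^{r+1}]$ and $g'_b=\rho$, keeping the other letters of $x$ fixed. Then $f\sim[x]$ by (2).

A word in the support of $f$ has at least $m-k\ge\epsilon s$ letters different from $a$, and at most $\epsilon s+(r+1)m\le s/2$ such letters. It is therefore rich. Finally, $\|f\|_1\le(2+2\|\rho\|_1)^m$, so
$$\|f\|\le2^{(O(\epsilon)-h(\epsilon)+o(1))s}.$$
This is at most $1/\omega(x)$, because $h(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. ∎

We also need the following standard random codes.

**Lemma 13.** *There is $d_0=o(s)$, with $d_0\geq k$, such that for each $j\in\{d_0,2d_0\}$ there is an injective homomorphism $G_j:\mathbb Z_v^j\to\mathbb Z_v^s$ with the following property. For uniform $\theta$, any $k$ coordinates of $\theta$ and any $k$ coordinates of $G_j\theta$ are jointly uniform.*

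*Proof.* Let $V=\sum_{i\le k}\binom siv^i$ and $d_0=\lceil\log(4vV^2)\rceil$. It suffices that, modulo each prime divisor of $v$, the matrix $G_j$ has full column rank and every nontrivial combination of at most $k$ rows has weight greater than $k$. A uniformly random matrix fails with probability at most $v(V^22^{-j}+2^{j-s})<1$. ∎

Put $d=2d_0$ and $M=v^{d_0}$. Let $C$ and $C_0$ be the images of $G_d$ and $G_{d_0}$. The average of $\Psi$ over $C_0$, or over any coset of $C$, is $\overline\Psi$.

Split the coordinates into $\lfloor s/v\rfloor$ blocks of length $v$ and a remainder. A block of a word is *active* if its $v$ cyclic shifts are distinct. Let $E$ be the set of *exceptional* words, namely those with fewer than $d$ active blocks.

For $x\notin E$ and $\theta\in\mathbb Z_v^d$, obtain $x^\theta$ by shifting the first $d$ active blocks of $x$ by $\theta_1,\ldots,\theta_d$. The sets $W=\{x^\theta:\theta\in\mathbb Z_v^d\}$ are called *cells*. They partition $\Gamma^s\setminus E$, and each consists of $v^d=M^2$ words of one type.

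For any $x\in W$ and $y\in\Gamma^s$, the *standard map* $x^\theta\mapsto y+G_d\theta$ is a bijection from $W$ to $y+C$ that sends $x$ to $y$. Each entry of $\Phi(x^\theta)$ depends on at most $k$ coordinates of $\theta$. Hence Lemma 13 gives
$$\sum_\theta\Phi(x^\theta)\otimes\Psi(y+G_d\theta)=\Phi(W)\otimes\overline\Psi .\tag{3}$$
For the same reason,
$$W\sim MW_0,\qquad\text{where }W_0=\sum_{c\in C_0}\big[x^{(c_1,\ldots,c_d)}\big].\tag{4}$$

**Lemma 14.** *The set $E$ is light.*

*Proof.* Let $T$ be a rich class with most frequent letter $a$. Draw $s$ letters independently from the empirical distribution of $T$. The resulting word lies in $T$ with probability at least $(s+1)^{-v}$, and it is then uniform on $T$ [16, Ch. 11].

A block with exactly one letter different from $a$ is active. So the blocks are independently active, each with probability at least $\epsilon v^{1-v}$. The Chernoff bound gives $|E\cap T|\le2^{-\Omega(s)}|T|$.

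Now consider a poor exceptional word with most frequent letter $a$. Fewer than $d$ of its blocks contain exactly one other letter, and at most $\epsilon s/2$ contain two or more. The number of such words is therefore at most
$$v^{v+1}\sum_{j\le d+\epsilon s/2}\binom sjv^{vj}\le2^{(h(\epsilon/2)+O(\epsilon)+o(1))s}.$$
For sufficiently small $\epsilon$ we have $h(\epsilon/2)+O(\epsilon)<3h(\epsilon)/4$. Summing over the rich classes and the poor words proves the lemma. ∎

### B. A divisibility lemma

The following lemma is the only place where (C2) is used.

**Lemma 15.** *There is a light integer function $Z$ with $MZ\sim E$.*

*Proof.* Call a function *reducible* if it is a linear combination of light null integer functions, with no restriction on the coefficients. Only three families of light null functions occur below, so one exponential bound serves for all of them. We shall find an integer function $Z_0$ such that $Z_0-E/M$ is reducible, and then round.

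*Step 1: a decomposition of $\mathbf 1$.* Take $B\subset\Gamma^n$ from (C2), and let $\overline B$ be its complement. Let $\beta_1=1/v,\beta_2,\ldots,\beta_D$ be the distinct numbers among $1/v$ and the conjugates of $P(B)$. None of them is $0$ or $1$, and they generate a Galois number field $\mathbb K$. For $Q\in\{P,U\}$, define $i(Q)$ by $\beta_{i(Q)}=Q(B)$. Thus $i(U)=1$.

Let $L_i(z)$ be the polynomial of degree $D-1$ with $L_i(\beta_j)=\mathbb 1[i=j]$. Replacing each $z^j$ by $B^{\otimes j}\otimes\mathbf 1$ turns $L_i$ into a function $\lambda_i$ on $\Gamma^{nD}$ with $Q(\lambda_i)=\mathbb 1[i=i(Q)]$.

Choose a positive integer $A$ such that, for all $i$, we have $|\lambda_i|\le A$ and the values of $A\lambda_i$ are algebraic integers. Then fix an integer $\ell\ge D$ with $2^\ell\ge2A^2$, and put
$$\kappa_i=(\beta_i(1-\beta_i))^\ell,\qquad \eta_i=\lambda_i\otimes(B\otimes\overline B)^{\otimes\ell},\qquad e_i=\eta_i/\kappa_i,\qquad e_0=\mathbf 1-\sum_{i=1}^De_i .$$
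We have $Q(e_i)=\mathbb 1[i=i(Q)]$ for $0\le i\le D$. The Galois group fixes $e_0$ and $e_1$, and permutes the other $e_i$.

Form $N=\lfloor s/(n(D+2\ell))\rfloor$ groups of $n(D+2\ell)$ coordinates, and use the factor $\mathbf 1$ on the leftover coordinates. Then
$$\mathbf 1=\sum_{\iota\in\{0,\ldots,D\}^N}e_\iota,\qquad e_\iota=\bigotimes_be_{\iota_b}.$$
For $1\le i\le D$, say that $\iota$ is *near* $i$ if at most $k$ of its entries differ from $i$. Since $N>2k$, each $\iota$ is near at most one $i$. Put
$$f_i=\kappa_i^N\sum_{\iota\text{ near }i}e_\iota=\operatorname{Cut}(\kappa_i\mathbf 1,\eta_i).$$
By (1), the function $e_\iota$ is $Q$-invisible unless $\iota$ is near $i(Q)$. Together with $\Phi(\mathbf 1)=0$, this yields
$$\Phi(f_i)=0\ \text{ for all }i,\qquad \#f_1=\kappa_1^Nv^s,\qquad \#f_i=0\ \text{ for }i\ge2.\tag{5}$$

*Step 2: the function $\mathbf 1-\kappa_1^{-N}f_1$ is reducible.* Suppose that $g$ takes values in the ring of integers of $\mathbb K$, and that all its conjugates are light and null. Then $g$ is reducible. Indeed, as $\alpha$ runs over a fixed integral basis, the traces $\operatorname{Tr}(\alpha g)$ are light null integer functions whose span contains $g$.

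Choose a positive integer $A'$ such that all $A'\kappa_i$ are algebraic integers, and put $\Delta=A^N(A')^k$. The values of $\Delta f_i$ are algebraic integers. The Cut expansion of $\Delta f_i$ has a small number of terms, each bounded in absolute value by $A^{2N}2^{o(s)}$.

Each term is supported on words in which $\ell(N-k)$ specified disjoint segments lie in $B\times\overline B$. This has two consequences.

- Exchanging the halves of any subset of these segments preserves the type and produces disjoint copies of the support. So the support has density at most $2^{-\ell(N-k)}$ in every type class.
- The segments are nonconstant, and there are at least $s/(4n)$ of them. So the support consists of rich words, as we may assume $\epsilon\le1/(4n)$.

It follows that $\|\Delta f_i\|\le2^{-N+o(s)}$. By (5), the functions $f_2,\ldots,f_D$ are reducible.

Now let $\iota$ be near no $i$. Choose at most $(k+1)D$ groups that include, for each $1\le i\le D$, more than $k$ groups with $\iota_b\ne i$. Keep the factors of $e_\iota$ on these groups, and expand the rest into point masses.

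By (1), every function in this expansion is null, and so are its conjugates. Multiplication by an integer of size $2^{O(k)}$ makes its values algebraic integers, and all conjugates then have $\ell_1$-norm $2^{O(k)}$. Hence $e_\iota$ is reducible, which completes this step.

*Step 3: an integer solution.* Consider the rational number
$$\xi=\Delta\kappa_1^N=\Delta(v-1)^{\ell N}v^{-2\ell N}.$$
Since $\log\Delta\le\ell N/2+o(s)$, every prime divisor of $v$ occurs at least $N$ times in the reduced denominator of $\xi$. As $d_0=o(s)$, this denominator is divisible by $M$. So there are integers $\alpha,\alpha'$ with $\alpha+\alpha'\xi=1/M$.

The function $\Delta f_1$ is fixed by the Galois group and is therefore integer-valued. Put
$$Z_0=\alpha\mathbf 1+\alpha'\Delta f_1-\sum_WW_0 ,$$
where $W$ runs over the cells. Then $Z_0$ is an integer function, and
$$Z_0-\frac EM=-\alpha'\xi\,(\mathbf 1-\kappa_1^{-N}f_1)+\frac1M\sum_W(W-MW_0).$$
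Each $W-MW_0$ has small $\ell_1$-norm and is null by (4). Thus $Z_0-E/M$ is reducible.

*Step 4: rounding.* Fix one word in each type class, and use it as $x^*$ in Lemma 11(1). This defines an integer linear operator $R$ with
$$Rf\sim f,\qquad \|Rf\|\le2^{o(s)}\|f\|.$$
The rank of $R$ is small, because its image is supported on at most $(s+1)^v$ balls of radius $vk$.

We can therefore write $R(Z_0-E/M)=\sum_j\gamma_jRg_j$ with a small number of light null integer functions $g_j$. Taking real parts, we may assume that the $\gamma_j$ are real. Put
$$Z=RZ_0-\sum_j\lfloor\gamma_j\rfloor Rg_j=\frac{RE}{M}+\sum_j(\gamma_j-\lfloor\gamma_j\rfloor)Rg_j .$$
The first expression shows that $Z$ is integer-valued. The second shows that $Z\sim E/M$ and, by Lemma 14, that $Z$ is light. ∎

### C. An exchange lemma

For a quadruple $q=(x,x',y,y')$ of two input words and two output words, put
$$\Theta(q)=\big(\Phi(x)-\Phi(x')\big)\otimes\big(\Psi(y)-\Psi(y')\big).$$
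If a bijection sends $x\mapsto y$ and $x'\mapsto y'$, then exchanging these two outputs subtracts $\Theta(q)$ from its defect. The next lemma lets us keep different exchanges apart.

**Lemma 16.** *Let $T,T'$ be rich classes, possibly equal, and let $q\in\mathcal Q=T\times T'\times\Gamma^s\times\Gamma^s$. Suppose that at most a $2^{-\Omega(s)}$ fraction of each of the four factors is forbidden, and that all exceptional input words are forbidden.*

*Then $\Theta(q)=\sum_j\Theta(q_j)$ for a small number of quadruples $q_j\in\mathcal Q$ that contain no forbidden word. Moreover, all their input words lie in distinct cells, and all their output words lie in distinct cosets of $C$. The bound on their number depends only on $s$ and $k$.*

*Proof.* Let $N_0=\big(\sum_{j\le k}\binom sj2^j\big)^4$ and $V'=\sum_{j\le2k}\binom{4s}j$. Take the least integers $\nu$ and $m$ with
$$2^\nu\ge4N_0V',\qquad 2^m\ge4(4N_02^\nu)^2v^d .$$
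Both are $o(s)$. In each factor of $\mathcal Q$, choose a centre at distance more than $vk+2m$ from all forbidden words of that factor. This is possible because balls of this radius have small size.

Apply Lemma 11 to each of the four words of $q$. Since $\Theta$ is affine in each of its four vectors, $\Theta(q)$ becomes a sum of at most $N_0$ terms $\pm\Theta(q')$. The words of each $q'$ are within distance $vk$ of the corresponding centres.

For each term, choose $m$ disjoint *switches* in each of its four words. In an input word, a switch transposes two unequal letters. A rich word has at least $\epsilon s/2$ disjoint pairs of unequal letters, so there are enough switches. In an output word, a switch changes one letter.

For $\sigma\in\mathbb F_2^{4m}$, let $q'(\sigma)\in\mathcal Q$ be the result of performing the switches selected by $\sigma$. It contains no forbidden word. Each entry of $\Theta(q'(\sigma))$ is a sum of functions of at most $2k$ bits of $\sigma$.

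Independently for each term, choose a uniform matrix $\Lambda\in\mathbb F_2^{4m\times\nu}$. With probability at least $1-V'2^{-\nu}$, no sum of at most $2k$ rows equals $(1,0,\ldots,0)$. In that case, for uniform $u\in\mathbb F_2^\nu$, the bit $u_1$ is independent of any $2k$ bits of $\Lambda u$. Consequently $\sum_u(-1)^{u_1}\Theta(q'(\Lambda u))=0$, that is,
$$\Theta(q')=-\sum_{u\ne0}(-1)^{u_1}\Theta\big(q'(\Lambda u)\big).\tag{6}$$

Over all terms, the right sides of (6) involve at most $4N_02^\nu$ words. These words are pairwise independent, and each is uniform on a set of size $2^m$. So any two of them share a cell, or a coset, with probability at most $v^d2^{-m}$.

By the choice of $\nu$ and $m$, with probability at least $1/2$ all the identities (6) hold and no cell or coset is shared. Finally, remove each minus sign by interchanging the two output words of its quadruple. ∎

### D. Proof of Theorem 10

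The complement of $E$ is a union of cells, so $v^d$ divides $|E|$. Fix a bijection $\phi_0$ from $E$ onto a union $E'$ of cosets of $C$. Extend it by matching the cells with the remaining cosets and using a standard map on each cell. By (3) and $\Phi(\mathbf 1)=0$, *every* such extension has the same defect,
$$\mathcal D_0=\sum_{x\in E}\Phi(x)\otimes\Psi(\phi_0(x))-\Phi(E)\otimes\overline\Psi .$$

Let $Z$ be given by Lemma 15. Fix any word $y^*$, and a word $x^*$ in a largest type class $T^*$, which is rich. We have
$$\Psi(E')=|E|\overline\Psi,\qquad \Psi(C_0)=M\overline\Psi,\qquad M\Phi(Z)=\Phi(E),\qquad M\,\#Z=|E|.$$
Expanding $\Theta$ and using these four identities gives
$$\mathcal D_0=\sum_{x\in E}\Theta(x,x^*,\phi_0(x),y^*)-\sum_x\sum_{y\in C_0}Z(x)\,\Theta(x,x^*,y,y^*).$$

Replace each poor first word by the combination of rich words in Lemma 12. Repeat terms according to their integer multiplicities, and remove signs by interchanging output words. We obtain
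$$\mathcal D_0=\sum_l\Theta(x_l,x^*,y_l,y'_l),\qquad \sum_l\frac1{\omega(x_l)}\le\|E\|+M\|Z\|\le2^{-\Omega(s)},$$
where every $x_l$ is rich. Thus a rich class $T$ contains $x_l$ for at most $2^{-\Omega(s)}|T|$ indices $l$, and there are at most $2^{-\Omega(s)}|T^*|$ indices in all.

Apply Lemma 16 to these quadruples one at a time. At each stage, forbid the input words in $E$ or in a cell already used, and the output words in $E'$ or in a coset already used. Each application uses a small number of cosets, and a small number of cells within the classes of its two input words. Cells and cosets have small size. Together with Lemma 14, this keeps the forbidden fraction at most $2^{-\Omega(s)}$ throughout, in every rich class and in the output space.

The result is an expression $\mathcal D_0=\sum_j\Theta(q_j)$ in which all input words lie in distinct cells and all output words lie in distinct cosets outside $E'$.

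For each $q_j=(x,x',y,y')$, use the standard maps that send $x\mapsto y$ and $x'\mapsto y'$. Match the unused cells with the unused cosets by arbitrary standard maps. This extension of $\phi_0$ has defect $\mathcal D_0$. Now exchange the two outputs in every $q_j$. The new bijection has defect $\mathcal D_0-\sum_j\Theta(q_j)=0$, as required. ∎

## IV. AONT with non-identical inputs

The inputs in [6] need not be identically distributed. Our characterization extends to laws that repeat periodically.

**Theorem 17.** *Let $P_1,\ldots,P_r$ be distributions of full support on $\Gamma$. For $s$ divisible by $r$, let the inputs be independent, with laws $P_1,\ldots,P_r$ repeated cyclically. Then the following are equivalent.*

1. *For some such $s$, there is a perfectly secure AONT with $t_o<s$.*
2. *For some $\delta>0$, all large such $s$, and $k=\lfloor\delta s\rfloor$, there is a perfectly secure combinatorial $(k,s-k,s,v)$-AONT.*
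3. *The distribution $P=P_1\times\cdots\times P_r$ on the alphabet $\Gamma^r$ satisfies (C1) and (C2).*

*Proof.* Assume (3), and apply Theorem 5 over the alphabet $\Gamma^r$. Any $k$ letters of $\Gamma$ lie in at most $k$ letters of $\Gamma^r$, so (2) follows. Clearly (2) implies (1).

Assume (1). Every $P_i(b)$ belongs to $\mathbb Z[P]$. Fix $(a_1,\ldots,a_r)\in\Gamma^r$, and work modulo the ideal generated by the probabilities of all other letters of $\Gamma^r$. Then $P_i(b)\equiv\mathbb 1[b=a_i]$. The argument of Section II-A, with the periodic word $(a_1,\ldots,a_r,a_1,\ldots)$ in place of the constant word, gives (C1).

For $B=\{x:\phi(x)_1=c\}$ and any derivation $\partial$ of $\mathbb Q(P)$, we have
$$\partial P(B)=P(B)\sum_{i=1}^s\partial\Big(\sum_a\Pr[X_i=a]\Big)=0 .$$
Hence $P(B)$ is algebraic. The Cartesian power $B^r$ has density $v^{-r}$ and algebraic probability, which gives (C2). ∎

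**Example 18.** By Corollary 6, neither the coin $(\frac13,\frac23)$ nor the coin $(\frac14,\frac34)$ admits a perfectly secure AONT with $t_o<s$. Their product has weights $(1,3,2,6)$, any three of which have greatest common divisor $1$. So a long sequence that alternates between the two coins does admit a perfectly secure combinatorial AONT.

## V. Conclusion

We determined the i.i.d. priors of full support, and more generally the periodic independent ones, that admit a perfectly secure AONT with at least one observed output. If every input can be hidden from every single output for some $s$, then for all large admissible $s$ a combinatorial AONT hides a constant fraction of the inputs from a constant fraction of the outputs.

The construction is an existence proof and does not give an efficient algorithm. The best constant $\delta(P)$ and the smallest admissible $s$ are not determined here. Dependent priors, and priors with zero probabilities, also remain to be studied.
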